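# Trace norms and substructuring methods for serendipity elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Serendipity elements save unknowns by discarding interior functions of tensor-product elements, but the analysis of high-order solvers needs those functions to extend boundary data. We determine what their removal costs. On the cube in any dimension $n\ge2$, for the serendipity functions and differential forms of Arnold and Awanou, the least norm of a discrete extension is equivalent, uniformly in the degree $k$, to the usual trace norm plus an explicit sum over the facets. The best extension operator has norm of exact order $\sqrt k$. Despite this loss, we prove that a BDDC method with suitable edge functions has condition number $O((1+\log k)^2)$ in $H^1$, $H(\mathrm{curl})$ and $H(\mathrm{div})$, on shape-regular quadrilateral and hexahedral meshes with one element per subdomain. The bound is independent of the number of elements and of jumps in a coefficient multiplying the whole bilinear form, provided the zeroth-order term does not dominate at the element scale. For scalar diffusion on uniformly refined subdomains the bound is $O((1+\log(kH/h))^2)$.

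## 1. Introduction

High-order finite element methods on quadrilaterals and hexahedra are usually built from one of two local spaces. The tensor-product space $\mathcal Q_k$ has degree $k$ in each variable. The serendipity space $\mathcal S_k$ keeps the polynomials of total degree $k$ and relatively few others, so that for large $k$ it is smaller by a factor of about $n!$ in $n$ dimensions. It has long been used in the $p$-version of the finite element method [21]. Arnold and Awanou defined it in every dimension [1] and extended it to differential forms [2].

A smaller space saves time only if its linear systems can be solved equally well. For $\mathcal Q_k$, Pavarino [18] proved that additive Schwarz methods on overlapping vertex patches are uniform in $k$. Marchena-Menendez and Kirby [15] studied these methods for $\mathcal S_k$, passing from one space to the other by an elementwise Ritz projection. That projection changes boundary values. Our starting point is the question of how much energy is needed to pass to $\mathcal S_k$ without changing them.

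This question governs the nonoverlapping, or *substructuring*, methods, which are preferred when coefficients jump. Babuška, Craig, Mandel and Pitkäranta [3] proved a condition number bound $O(\log^2k)$ in two dimensions. Pavarino and Widlund [20] did so for $\mathcal Q_k$ in three dimensions, and Pavarino [19] studied the BDDC method of Dohrmann [10] for spectral elements. The theory relies on polynomial extension operators bounded uniformly in $k$. These are known for simplices [3, 4, 16, 17] and tensor-product spaces [3, 5, 8, 12]. Mandel [13] estimated condition numbers for three-dimensional $p$-version elements by computation, but we know of no extension theorem or polylogarithmic substructuring bound for serendipity elements. For three-dimensional $H(\mathrm{curl})$, the bounds we know [11, 22] concern lowest-order elements.

In this paper we find the trace norm of the serendipity spaces. On the square it reads as follows. If $g_{e,m}$ are the coefficients of the derivative of $g$ along the edge $e$ in the orthonormal Legendre basis, then
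$$\min_{u\in\mathcal S_k,\ u|_{\partial K}=g}\|u\|_{H^1(K)}^2\ \simeq\ \|g\|_{H^{1/2}(\partial K)}^2+\sum_e\sum_{m<k}\frac{g_{e,m}^2}{(k+1-m)^2}.$$
The second term can exceed the first by a factor of order $k$, so the usual extension theorem is false. However, the second term does not couple different edges, or different facets in higher dimension. It therefore costs nothing when a boundary function is cut into pieces, and this allows us to recover the classical substructuring bounds.

Section 2 describes the model problem and the spaces. Section 3 proves the trace theorem (Theorem 3.6) and finds the order of the best extension constant (Theorem 3.7). Section 4 analyzes BDDC, first with one element per subdomain in $H^1$, $H(\mathrm{curl})$ and $H(\mathrm{div})$ under assumption (2.2) below (Theorem 4.5), and then for scalar diffusion on uniformly refined subdomains (Theorem 4.6). Section 5 contains concluding remarks.

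## 2. Serendipity Elements

Let $\Omega\subset\mathbb R^n$, $n=2,3$, be a bounded Lipschitz domain with a conforming mesh. Each cell $T$, of diameter $h_T$, is the image of $K=I^n$, $I=[-1,1]$, under a multilinear bijection $\Psi_T$. We assume shape regularity: $|D\Psi_T|\le c_0h_T$ and $|D\Psi_T^{-1}|\le c_0/h_T$.

We work with differential $\ell$-forms, $0\le\ell<n$. The cases $\ell=0$, $\ell=1$ and $\ell=n-1$ correspond to $H^1$, $H(\mathrm{curl})$ and $H(\mathrm{div})$. The exterior derivative $d$ is then the gradient, curl or divergence, and the trace $\operatorname{tr}$ is the boundary value, tangential component or normal component. Our model problem has zero trace on $\partial\Omega$ and the bilinear form
$$a(u,v)=\sum_Ta_T(u,v),\qquad a_T(u,v)=\rho_T\big[(du,dv)_T+\beta(u,v)_T\big],\tag{2.1}$$
where the constants satisfy
$$\rho_T>0,\qquad 0\le\beta h_T^2\le1,\qquad \beta>0\ \text{ if }\ \ell\ge1.\tag{2.2}$$

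In the rest of this section and in Section 3, the dimension $n$ is arbitrary. A *face* of $K$ is closed and may have any dimension, and a *facet* has dimension $n-1$. We write $\|\cdot\|$ for $L^2$ norms and put $\|u\|_d^2=\|u\|^2+\|du\|^2$. The notation $a\preceq b$ means $a\le Cb$, with $C$ depending only on $n$ and, where the mesh is involved, on $c_0$. We write $a\simeq b$ if $a\preceq b\preceq a$.

For an integer $m\ge0$, put $\bar m=m$ if $m\ge2$ and $\bar m=0$ otherwise. The superlinear degree of $x^\alpha$ is $|\bar\alpha|=\sum_i\bar\alpha_i$, and
$$\mathcal S_k=\operatorname{span}\{x^\alpha:\alpha\in\mathcal A_k\},\qquad\mathcal A_k=\{\alpha\in\mathbb N_0^n:|\bar\alpha|\le k\}.$$
Lowering an entry of $\alpha\in\mathcal A_k$ gives another member of $\mathcal A_k$.

For $\tau\subset\{i:\alpha_i\ge1\}$, let $\partial_\tau=\prod_{i\in\tau}\partial_i$ and $x_{\alpha,\tau}=\partial_\tau x^\alpha\,dx_\tau$. We give the pair $(\alpha,\tau)$ the *weight* $\sum_{i\in\tau}\alpha_i+\sum_{i\notin\tau}\bar\alpha_i$. Let $\mathcal F_k^\ell$ be the span of the $\ell$-forms $x_{\alpha,\tau}$ of weight at most $k$. The Koszul operator $\kappa$ is contraction with the vector $x$. Both $d$ and $\kappa$ preserve the index $\alpha$, and
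$$(d\kappa+\kappa d)x_{\alpha,\tau}=|\alpha|\,x_{\alpha,\tau}.\tag{2.3}$$
For $0\le\ell\le n$ and $k>\ell$, the serendipity forms are
$$\mathcal S_k^\ell=\mathcal P_{k-\ell}\Lambda^\ell+\kappa\mathcal F_k^{\ell+1}+d\kappa\mathcal F_k^\ell,$$
where $\mathcal P_r\Lambda^\ell$ has coefficients of total degree at most $r$. This is the space $\mathcal S_{k-\ell}\Lambda^\ell$ of [2, Proposition 3.1 and (17)], and $\mathcal S_k^0=\mathcal S_k$. We use three facts from [2, Section 3].

1. The trace of $\mathcal S_k^\ell$ on a face $f$ lies in $\mathcal S_k^\ell(f)$.
2. The moments $\int_f\operatorname{tr}_fu\wedge q$, for faces $f$ of dimension $\ell\le p\le n$ and $q\in\mathcal P_{k+\ell-2p}\Lambda^{p-\ell}(f)$, are unisolvent degrees of freedom.
3. The interpolants $\mathcal I$ defined by these moments commute with $d$.

In particular, $\mathcal I$ does not change a trace on a facet $F$ that already lies in $\mathcal S_k^\ell(F)$. The global finite element space consists of the forms that pull back to $\mathcal S_k^\ell$ on every cell and have single-valued traces vanishing on $\partial\Omega$.

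It is convenient to work first in the slightly larger space
$$\mathcal R_k^\ell=\Big\{\sum_{|\tau|=\ell}\partial_\tau v_\tau\,dx_\tau:\ v_\tau\in\mathcal S_k\Big\}\supset\mathcal S_k^\ell .$$
The family $\mathcal R_k$ is preserved by $d$, $\kappa$, traces, translations and dilations, and $\mathcal R_k^0=\mathcal S_k$.

Let $L_m$ be the Legendre polynomials, and put $\phi_0=1$, $\phi_1=x$ and $\phi_m=L_m-L_{m-2}$ for $m\ge2$. Then $\phi_m'=(2m-1)L_{m-1}$ for $m\ge1$, and $\phi_m(\pm1)=0$ for $m\ge2$. Writing $L_\alpha$ and $\phi_\alpha$ for tensor products, the forms $\phi_{\alpha,\tau}=\partial_\tau\phi_\alpha\,dx_\tau$ with $\alpha\in\mathcal A_k$ are a basis of $\mathcal R_k$.

The central quantity in this paper is the *remaining degree*
$$N(\alpha)=k+1-|\bar\alpha|\ge1.$$
We regard $N$ also as the operator $L_\alpha\mapsto N(\alpha)L_\alpha$ on $\mathcal S_k$. It acts on each coefficient of a form, and on a face it is taken in the variables of that face.

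**Lemma 2.1.** *If $u\in\mathcal R_k^\ell$ and $f$ is a face of codimension $c$, then $\|N^{-c}\operatorname{tr}_fu\|_f^2\le2^c\|u\|^2$.*

*Proof.* Write a coefficient of $u$ as $\sum_\alpha L_\alpha(x')v_\alpha(x'')$, where $x'$ are the variables of $f$. Then $v_\alpha$ has degree at most $N(\alpha)$ in each variable. A univariate polynomial $p$ of degree at most $N$ satisfies $p(\pm1)^2\le\frac12(N+1)^2\|p\|^2\le2N^2\|p\|^2$. Apply this in each of the variables $x''$ and sum over $\alpha$. ∎

## 3. Developing extension operators

Lemma 2.1 expresses an obstruction. A boundary mode with remaining degree $N$ can be continued inward only by a polynomial of degree about $N$, which cannot decay over a distance shorter than about $N^{-2}$. We show in this section that there is no other obstruction.

### 3.1. Sorting polynomials by remaining degree

We split a form into pieces with $N\simeq2^\nu$. To respect traces and commute with $d$, the splitting will be diagonal in the basis $\phi_{\alpha,\tau}$. This basis is badly conditioned in $L^2$, so stability requires some care.

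For sequences supported in $\mathcal A_k$, define the mutually inverse operators
$$D_ic(\alpha)=c(\alpha)-c(\alpha+2e_i),\qquad\Sigma_ia(\alpha)=\sum_{l\ge0}a(\alpha+2le_i).$$
A set used as a subscript denotes the product over its members, except that $e_\tau=\sum_{i\in\tau}e_i$.

Fix $\tau$ with complement $\sigma$. Let $u=\sum_\alpha c(\alpha)\phi_{\alpha,\tau}$ and $a=D_\sigma c$. The coefficient of $u$ is $\sum_\alpha a(\alpha)\prod_{i\in\tau}(2\alpha_i-1)L_{\alpha-e_\tau}$. Hence, for $\gamma=0,1,2$,
$$\|N^{-\gamma}u\|\simeq|N^{-\gamma}a|_\tau,\qquad|a|_\tau^2=\sum_\alpha a(\alpha)^2\prod_{i\in\tau}(\alpha_i+1)\prod_{i\in\sigma}(\alpha_i+1)^{-1}.\tag{3.1}$$
We also put
$$r_i(\alpha)=\frac{\alpha_i+1}{N(\alpha)\,(\alpha_i+N(\alpha))}.$$

**Lemma 3.1.** *For $\omega\subset\sigma$ and $\gamma\ge0$ we have $|N^{-\gamma}r_\omega\Sigma_\omega a|_\tau\le8^{|\omega|}|N^{-\gamma}a|_\tau$.*

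*Proof.* We may take $a\ge0$. Both $N^{-\gamma}$ and $r_j$, $j\ne i$, are nondecreasing in $\alpha_i$. For $i\in\omega$ this gives
$$N^{-\gamma}r_\omega\Sigma_\omega a\le r_i\Sigma_i\big(N^{-\gamma}r_{\omega\setminus i}\Sigma_{\omega\setminus i}a\big).$$
By induction it suffices to bound the operator $r_i\Sigma_i$ by $8$.

Fix the other indices, so that $\alpha_i=m$ runs from $0$ to some $q$. Then $2N\ge q+1-m$, and so
$$r_i\le\frac{4(m+1)}{(q+1)(q+1-m)}.$$
With $b_m=a_m/\sqrt{m+1}$ we obtain
$$\frac{(r_i\Sigma_ia)_m}{\sqrt{m+1}}\le\frac4{q+1-m}\sum_{m'=m}^qb_{m'}.$$
The discrete Hardy inequality, whose constant is $2$, finishes the proof. ∎

Differentiating $u$ in a direction $i\in\sigma$ replaces $a$ by $\Sigma_ia$ and multiplies the weights in (3.1) by $(\alpha_i+1)^2$. Since $(\alpha_i+1)/N\le(k+2)r_i$, the lemma gives
$$\|N^{-1}du\|\preceq k\|u\|,\qquad u\in\mathcal R_k.\tag{3.2}$$

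The factor $r_i$ is small when $\alpha_i$ is small. We therefore need cutoff functions that are flat there, and we obtain them by symmetrizing $1/N$. Let
$$G(t)=2^{-n}\sum_{\epsilon\in\{\pm1\}^n}\frac1{k+1-\epsilon\cdot t},\qquad|t|_1\le k.$$
Fix a smooth $\eta\ge0$, supported in $(-1,1)$, whose integer translates sum to one. For $\nu\ge0$ define
$$\mu_\nu(\alpha)=\eta\big(-\log_2G(\bar\alpha)-\nu\big),\qquad\Delta_\nu\phi_{\alpha,\tau}=\mu_\nu(\alpha)\phi_{\alpha,\tau}.$$
Since $2^{-n}/N(\alpha)\le G(\bar\alpha)\le1/N(\alpha)$, the operators $\Delta_\nu$ sum to the identity, and
$$\mu_\nu(\alpha)\ne0\quad\text{implies}\quad2^{\nu-1-n}<N(\alpha)<2^{\nu+1}.\tag{3.3}$$

**Lemma 3.2.** *Each $\Delta_\nu$ commutes with $d$ and with the symmetries of the cube, and preserves the vanishing of the trace on any facet. The ranges of $\Delta_\nu$ and $\Delta_{\nu'}$ are orthogonal in $L^2$ if $|\nu-\nu'|>C(n)$. For $u\in\mathcal R_k$ and $\gamma=0,1,2$,*
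$$\sum_\nu4^{-\gamma\nu}\|\Delta_\nu u\|^2\preceq\|N^{-\gamma}u\|^2.\tag{3.4}$$

*Proof.* The commutation properties follow from the definition. We may treat one $\tau$ at a time. For $i\notin\tau$, the trace on $x_i=\pm1$ vanishes exactly when the coefficients with $\alpha_i=0$ and $\alpha_i=1$ have zero sum or zero difference, respectively. The multiplier $\mu_\nu$ does not distinguish these two indices, so it preserves the condition.

For $t\ge0$ put $R=k+1-|t|_1$. Derivatives of $G$ of order $j\le2n$ are $\preceq R^{-1-j}$. The function $\partial_\omega G$ is odd in $t_i$ for each $i\in\omega$. Integrating from $0$ in those of these variables for which $t_i\le R$, we find
$$|\partial_\omega G|\preceq G\prod_{i\in\omega}\frac1R\min\Big(1,\frac{t_i}R\Big).$$
By the chain rule, $\partial_\omega[\eta(-\log_2G-\nu)]$ satisfies the same bound without the factor $G$.

Suppose that $\alpha'=\alpha+2e_\omega\in\mathcal A_k$. Up to sign, $D_\omega\mu_\nu(\alpha)$ is the integral of this derivative over the box with corners $\bar\alpha$ and $\bar\alpha'$. The sides of the box are at most $3$, and on it $R\simeq N(\alpha')$ and $t_i\le\alpha_i'$. Thus $|D_\omega\mu_\nu(\alpha)|\preceq r_\omega(\alpha')$, and $D_\omega\mu_\nu(\alpha)=0$ unless $N(\alpha')\simeq2^\nu$.

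The product rule for differences gives
$$D_\sigma(\mu_\nu c)(\alpha)=\sum_{\omega\subset\sigma}D_\omega\mu_\nu(\alpha)\,(\Sigma_\omega a)(\alpha+2e_\omega),$$
where only terms with $\alpha+2e_\omega\in\mathcal A_k$ contribute. So $\Delta_\nu u$ involves only Legendre polynomials with $N\simeq2^\nu$, which proves the orthogonality. By (3.1), the left side of (3.4) is $\preceq\sum_\omega|N^{-\gamma}r_\omega\Sigma_\omega a|_\tau^2$, and Lemma 3.1 applies. ∎

### 3.2. Extension from one facet

Let $F=\{x_n=1\}$ and $t=1-x_n$, and let $d_F$ be the exterior derivative on $F$. Let $Z$ be a union, possibly empty, of facets of $F$. Denote by $X$ the space of forms in $\mathcal R_k(F)$ with zero trace on $Z$.

We first make an extension polynomial in the tangential variables. We use averaging as in Babuška and Suri [4], together with Muñoz-Sola's device [16] of dividing by the factors that enforce zero boundary values.

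**Lemma 3.3.** *Let $U$ be a smooth $\ell$-form on $K$ with zero trace on $Z\times I$ and with $g=\operatorname{tr}_FU\in\mathcal R_k^\ell(F)$. There is a form $W=W_0+dt\wedge W_1$, where $W_0,W_1:[0,2]\to X$ are Lipschitz, such that $W_0(0)=g$, $W_0(2)=0$ and $\|W\|_d\preceq\|U\|_d$.*

*Proof.* Consider first one variable, with $Z\subset\{\pm1\}$ and $b(x)=\prod_{e\in Z}(1-ex)$. Fix $\psi\in C_c^\infty(-\frac12,\frac12)$ with integral one. For smooth $p$ vanishing on $Z$ and $0\le t\le\frac12$, put
$$A_tp(x)=\int w\,p(y)\,\psi(s)\,ds,\qquad y=(1-t)x+ts,\qquad w=\frac{b(x)}{b(y)}.$$
Then $A_tp$ is smooth in $(x,t)$ and vanishes on $Z$. Also $A_0p=p$, and $A_t$ does not raise polynomial degrees.

From $1-ey\ge\frac12(1-ex+t)$ we get
$$|w|+|\partial_sw|\preceq1,\qquad|\partial_xw|+|\partial_tw|\preceq\sum_{e\in Z}\frac1{1-ey}\preceq\frac1t.$$
It follows that
$$\|A_tp\|\preceq\|p\|,\qquad\|\partial_xA_tp\|+\|\partial_tA_tp\|\preceq\min\big(\|p'\|,\ t^{-1}\|p\|\big).\tag{3.5}$$
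The bound by $\|p'\|$ uses Hardy's inequality $\|p/(1-ex)\|\le2\|p'\|$. The bound by $t^{-1}\|p\|$ follows on writing $p'(y)=t^{-1}\partial_s[p(y)]$ and integrating by parts in $s$.

Every smooth 1-form can be written as $v=dp+c\,dx$ with $p$ vanishing on $Z$, where $c$ is the mean of $v$ if $Z=\{\pm1\}$ and $c=0$ otherwise. Set
$$A_tv=dA_tp+c\,dx,\qquad B_tv=\partial_tA_tp,$$
and let $B_t=0$ on functions. If $Z$ is empty, then $A_t1=1$, so the choice of $p$ does not matter. By construction,
$$dA_t=A_td,\qquad\partial_tA_t=dB_t+B_td.\tag{3.6}$$

On $F$, let $A_t^{(i)}$ and $B_t^{(i)}$ act in the variable $x_i$, with $dx_i$ written as the first factor and with the endpoints prescribed by $Z$. Define
$$A_t=\prod_iA_t^{(i)},\qquad B_t=\sum_iB_t^{(i)}\prod_{j\ne i}A_t^{(j)}.$$
On smooth forms $v$ with zero trace on $Z$, these operators satisfy (3.6), and (3.5) gives
$$\|A_tv\|+\|B_tv\|\preceq\|v\|,\qquad\|A_td_Fv\|+\|B_td_Fv\|\preceq t^{-1}\|v\|.$$
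They also preserve $X$. Indeed, if we replace $\phi_0,\phi_1$ by $1\pm x$, then $X$ is spanned by those basis forms that have zero trace on $Z$, and the one-dimensional operators do not increase any $\bar\alpha_i$.

Put $\mathcal Eg=A_tg+dt\wedge B_tg$. By (3.6), $d\mathcal Eg=\mathcal Ed_Fg$. Write $U=U_0+dt\wedge U_1$ and $dU=d_FU_0+dt\wedge U_2$. Each $U_j(t)$ has zero trace on $Z$, and
$$g=U_0(t)-\int_0^tU_2-d_F\int_0^tU_1.$$
Therefore
$$\|\mathcal Eg(t)\|_F\preceq\|U_0(t)\|_F+\int_0^t\|U_2\|_F+\frac1t\int_0^t\|U_1\|_F.$$
Hardy's inequality gives $\|\mathcal Eg\|\preceq\|U\|_d$ on $\{t<\frac12\}$. The same estimate applied to $dU$ gives $\|d\mathcal Eg\|\preceq\|dU\|$. We take $W=(1-2t)_+\mathcal Eg$. ∎

Next we give each dyadic piece the normal degree that it can afford. Put
$$j_\nu=\max(1,2^{\nu-n}).$$

**Lemma 3.4.** *Under the hypotheses of Lemma 3.3, there is $u\in\mathcal R_k^\ell(K)$ with trace $g$ on $F$, with zero trace on $Z\times I$ and on the facet opposite $F$, and with*
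$$\|u\|_d\preceq\|U\|_d+\|N^{-1}g\|_F+\|N^{-1}d_Fg\|_F.$$

*Proof.* For $j\ge1$, let $\pi_j$ multiply $\phi_m$ and $d\phi_m$ by $\zeta_m=(1-\bar m^2/(j+1)^2)_+$. This operator commutes with $d$, preserves the endpoint values of functions, and removes all modes with $m>j$. On 1-forms it is an $L^2$ contraction. For $p\in H^1(I)$ we claim that
$$\|\pi_jp\|\preceq\|p\|+j^{-1}\big(|p(1)|+|p(-1)|\big).\tag{3.7}$$
Write $p=\sum c_m\phi_m=\sum a_mL_m$. The numbers $c_0,c_1$ equal $\frac12(p(1)\pm p(-1))$, and $a_m=c_m-c_{m+2}$. By the Cauchy–Schwarz inequality,
$$|c_{m+2}|\preceq|p(1)|+|p(-1)|+(m+1)\|p\|.$$
The Legendre coefficients of $\pi_jp$ are $\zeta_ma_m+(\zeta_m-\zeta_{m+2})c_{m+2}$ for $m\le j$, and $|\zeta_m-\zeta_{m+2}|\preceq(m+1)/j^2$. Summing their squares with weights $1/(m+1)$ proves (3.7).

Now let $u=\sum_\nu\pi_{j_\nu}\Delta_\nu W$, where $\Delta_\nu$ acts on $F$ and $\pi_{j_\nu}$ acts in $x_n$. By (3.3) in dimension $n-1$, the condition $\mu_\nu(\alpha)\ne0$ implies $\overline{j_\nu}\le N(\alpha)-1=k-|\bar\alpha|$. Hence $u\in\mathcal R_k^\ell(K)$. It has the required traces by Lemma 3.2. The same lemma and (3.7) give
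$$\|u\|^2\preceq\sum_\nu\big(\|\Delta_\nu W\|^2+4^{-\nu}\|\Delta_\nu g\|_F^2\big)\preceq\|W\|^2+\|N^{-1}g\|_F^2.$$
Since $du=\sum_\nu\pi_{j_\nu}\Delta_\nu dW$, we likewise have $\|du\|^2\preceq\|dW\|^2+\|N^{-1}d_Fg\|_F^2$. ∎

### 3.3. The trace theorem

To return from $\mathcal R_k$ to the serendipity forms, we show that the canonical interpolant is stable on polynomials of slightly higher degree.

**Lemma 3.5.** *The interpolant $\mathcal I$ onto $\mathcal S_k^\ell$ satisfies $\|\mathcal Iu\|\preceq\|u\|$ and $\|d\mathcal Iu\|\preceq\|du\|$ for all $u\in\mathcal R_{k+2n}^\ell$.*

*Proof.* We compute $\mathcal I\phi_{\alpha,\tau}$ according to the weight $w$ of $(\alpha,\tau)$.

*The case $w>k$.* If the trace on a face of dimension $p$ is nonzero, the variables fixed on that face contribute nothing to $w$. Moreover, $\phi_m\perp\mathcal P_{m-3}$ and $\phi_m'\perp\mathcal P_{m-2}$. A nonzero moment thus requires a test form of degree at least $w-\ell-2(p-\ell)>k+\ell-2p$. Hence $\mathcal I\phi_{\alpha,\tau}=0$.

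*The case $w<k$.* The operator $d$ raises weights by at most one, so (2.3) gives $\mathcal F_{k-1}^\ell\subset\mathcal S_k^\ell$. Hence $\mathcal I\phi_{\alpha,\tau}=\phi_{\alpha,\tau}$.

*The case $w=k$.* Here $|\bar\alpha|\ge k-\ell>0$. Split $d=d'+d''$ and $\kappa=\kappa'+\kappa''$, where single primes refer to the variables with $\alpha_i\ge2$. On forms with index $\alpha$, the operators $d'$ and $\kappa'$ preserve the weight, $d''$ raises it by one, and $\kappa''$ lowers it by one. Therefore $\kappa'=\kappa-\kappa''$ maps such forms of weight $k$ to serendipity forms. Since $d'\kappa'+\kappa'd'=|\bar\alpha|$, we obtain
$$x_{\alpha,\tau}+|\bar\alpha|^{-1}d''\kappa'x_{\alpha,\tau}=|\bar\alpha|^{-1}(d\kappa'+\kappa'd')x_{\alpha,\tau}\in\mathcal S_k^\ell.$$
Each $\phi_{\alpha,\tau'}$ equals $x_{\alpha,\tau'}$, times a constant depending only on $\alpha$, plus monomials whose weight is lower by at least two. We may thus replace each $x_{\alpha,\tau'}$ on the left by $\phi_{\alpha,\tau'}$ and remain in $\mathcal S_k^\ell$. The terms of weight $k+1$ have zero degrees of freedom, so
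$$\mathcal I\phi_{\alpha,\tau}=\phi_{\alpha,\tau}+|\bar\alpha|^{-1}\sum_{i,j}\pm\,\alpha_i\,\phi_{\alpha,(\tau\setminus i)\cup j}.$$
The sum is over $i\in\tau$ with $\alpha_i\ge2$ and $j\notin\tau$ with $\alpha_j=1$.

Since $m\|\phi_m\|\simeq\|\phi_m'\|$, in every case $(1-\mathcal I)\phi_{\alpha,\tau}$ has index $\alpha$ and norm $\preceq\|\phi_{\alpha,\tau}\|$. It vanishes unless $|\bar\alpha|\ge k-n$. Basis forms are orthogonal when their indices differ by more than two in some entry. In the notation of (3.1), this gives
$$\|u-\mathcal Iu\|\preceq\big|\mathbf 1_{\{|\bar\alpha|\ge k-n\}}\Sigma_\sigma a\big|_\tau\preceq|a|_\tau\simeq\|u\|.$$
The middle inequality holds because $a$ is supported in $\mathcal A_{k+2n}$, so each sum has boundedly many terms, all with nearby indices.

If $k>\ell+1$, the second estimate follows from $d\mathcal I=\mathcal Id$. If $k=\ell+1$, the spaces have bounded dimension, and it suffices to note that $\mathcal I$ maps closed forms to closed forms. ∎

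For a boundary trace $g$, let $\|g\|_*$ be the infimum of $\|U\|_d$ over all forms with $U,dU\in L^2(K)$ and $\operatorname{tr}U=g$. This norm is equivalent to that of $H^{1/2}(\partial K)$ for $\ell=0$ and to that of $H^{-1/2}(\partial K)$ for $\ell=n-1$. Summing over all facets, put
$$[g]_k^2=\sum_F\big(\|N^{-1}g\|_F^2+\|N^{-1}d_Fg\|_F^2\big).$$

**Theorem 3.6 (Trace theorem).** *Let $n\ge2$, $0\le\ell<n$ and $k>\ell$. Let $V$ be $\mathcal S_k^\ell$ or $\mathcal R_k^\ell$. For every $g\in\operatorname{tr}V$,*
$$\min\{\|u\|_d:\ u\in V,\ \operatorname{tr}u=g\}\ \simeq\ \|g\|_*+[g]_k,$$
*with constants depending only on $n$.*

*Proof.* Lemma 2.1, applied to $u$ and $du$, gives $[\operatorname{tr}u]_k\preceq\|u\|_d$. This proves the lower bound.

Compactly supported smooth forms are dense among the forms with zero trace. Hence $g$ has a smooth extension $U$ with $\|U\|_d\le2\|g\|_*$. Number the facets $F_1,\dots,F_{2n}$, and suppose that the trace of $U$ vanishes on $F_1,\dots,F_{i-1}$. Apply Lemma 3.4 on $F_i$, with $Z$ its intersection with these facets. We obtain $u_i\in\mathcal R_k^\ell$ such that the trace of $U-u_i$ vanishes on $F_1,\dots,F_i$, and
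$$\|u_i\|_d+[\operatorname{tr}u_i]_k\preceq\|u_i\|_d\preceq\|U\|_d+[\operatorname{tr}U]_k.$$
Replace $U$ by $U-u_i$ and continue. After $2n$ steps, $u=\sum_iu_i$ has trace $g$ and satisfies the upper bound. If $V=\mathcal S_k^\ell$, we take $\mathcal Iu$ and use Lemma 3.5. ∎

We can now measure the failure of the usual extension theorem, and determine how far the degree must be raised to restore it.

**Theorem 3.7.** *With $n,\ell,k$ as in Theorem 3.6 and any integer $j\ge0$,*
$$\sup_{0\ne g\in\operatorname{tr}\mathcal S_k^\ell}\ \ \min_{u\in\mathcal S_{k+j}^\ell,\ \operatorname{tr}u=g}\ \frac{\|u\|_d^2}{\|g\|_*^2}\ \simeq\ 1+\frac k{j+1}.$$

*Proof.* At degree $k+j$, the operator $N$ becomes $N+j$, which is at least $J=j+1$. For the upper bound, take $W$ from Lemma 3.3 with $Z=\emptyset$ and $\|W\|_d\preceq\|g\|_*$. Write $dW=d_FW_0+dt\wedge W_2$, so that $\partial_tW_0=W_2+d_FW_1$. By (3.2),
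$$\|(N+j)^{-1}g\|_F^2=-2\int_0^2\big((N+j)^{-1}W_0,\,(N+j)^{-1}\partial_tW_0\big)_F\,dt\preceq\frac kJ\|W\|_d^2.$$
The same bound holds for $d_Fg$, because $\partial_td_FW_0=d_FW_2$. Now apply Theorem 3.6 at degree $k+j$.

The quotient is at least one, so for the lower bound we may assume $k\ge8J+2n$. Let
$$p=J^{-1}\sum_{l=1}^{2J-1}\min(l,2J-l)\,\phi_{k-n-2l}.$$
By (3.1), $\|p\|^2\simeq(kJ)^{-1}$ and $\|p'\|^2\simeq kJ$.

For $\ell\le n-2$, let $g$ be the trace of $v=p(x_1)\,dx_2\wedge\dots\wedge dx_{\ell+1}\in\mathcal S_k^\ell$. The Legendre modes of $p'$ have $N+j\preceq J$, so the facet $x_n=1$ gives $[g]_{k+j}^2\succeq k/J$. Let $\delta$ be the distance from $(x_2,\dots,x_n)$ to $\partial I^{n-1}$. Since $p(\pm1)=0$, the form $U=(1-kJ\delta)_+v$ also has trace $g$, and
$$\|U\|_d^2\preceq(kJ)^{-1}\|p'\|^2+kJ\|p\|^2\preceq1.$$
For $\ell=n-1$, use $dv$ and $dU$ from the case $\ell=n-2$. ∎

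*Remark.* In two dimensions, $\mathcal Q_k$ and $\mathcal S_k$ have the same traces, and $\mathcal Q_k$ has uniformly bounded extensions [3]. So every map $\mathcal Q_k\to\mathcal S_k$ that preserves boundary values has $H^1$ norm $\succeq\sqrt k$. In particular, the Ritz projection in [15] cannot be made both stable and trace-preserving. The vertex-patch splitting needed there does exist, however. If $\psi_i$ are the multilinear hat functions, then $\psi_iu\in\mathcal S_{k+2n}$ on each cell. The functions $\mathcal I(\psi_iu)$ are continuous, are supported in the patches and sum to $u$, and Lemma 3.5 bounds them uniformly in $k$.

## 4. Developing iterative methods

We return to $n=2,3$ and write $\lambda_k=1+\log k$. Substructuring methods split a trace into components attached to vertices, edges and facets. We first construct and estimate these components, and then analyze the preconditioners.

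We collect the known estimates that we need. For a function $u$ on $K$, let
$$\|u\|_\sharp=\|u\|_{H^1(K)}+\sup_e\|u\|_e,$$
where $e$ runs over all axis-parallel sections of $K$ of dimension $n-2$. For $n=2$, the supremum is the maximum norm. The *wire basket* of $K$ is the union of its faces of dimension $n-2$.

**Proposition 4.1.**

*(a) For $u\in\mathcal Q_k$ we have $\|u\|_\sharp^2\preceq\lambda_k\|u\|_{H^1}^2$.*

*(b) Let $w$ be continuous and piecewise multilinear on the uniform grid of $M^n$ cubes in $K$. Let $w^\circ$ be the function of the same kind that equals $w$ at the nodes of the wire basket and vanishes at all other nodes. Summing over the nodes,*
$$M^{2-n}\sum_xw^\circ(x)^2\preceq\lambda_M\|w\|_{H^1}^2.$$

*(c) In the same setting, the boundary function equal to $w-w^\circ$ on one facet and to zero elsewhere has a piecewise multilinear extension $v$ with $\|v\|_{H^1}^2\preceq\lambda_M^2\|w\|_{H^1}^2$. If $w$ is constant, $\lambda_M^2$ may be replaced by $\lambda_M$.*

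Part (a) is proved in [3] for $n=2$, and follows for $n=3$ by integration in the third variable. For (b) and (c), see [6] and [23, Section 4.6].

### 4.1. Vertex, edge and facet components

We use the Gauss–Lobatto profile familiar from [20],
$$\chi_j(x)=\frac{(1+x)L_j'(x)}{j(j+1)}.$$
It satisfies $\chi_j(1)=1$, $\chi_j(-1)=0$, $|\chi_j|\le1$, $\|\chi_j\|\le2/j$ and $\|\chi_j'\|\preceq j$. Integration by parts gives $(\chi_i,\chi_j)=2/(j(j+1))$ for $i<j$. Consequently $|(\chi_{j_\nu},\chi_{j_{\nu'}})|\preceq4^{-\max(\nu,\nu')}$, and
$$\Big\|\sum_\nu c_\nu\chi_{j_\nu}\Big\|^2\preceq\sum_\nu4^{-\nu}c_\nu^2.\tag{4.1}$$

To the vertex $(1,\dots,1)$ we attach the function $\Phi=\prod_i\chi_q(x_i)\in\mathcal S_k$, where $q=\max(1,\lfloor k/n\rfloor)$.

For $n=3$ we must also extend a polynomial $p\in\mathcal P_k$ with $p(\pm1)=0$ from the edge $x_2=x_3=1$. The tensor-product choice $p(x_1)\chi_k(x_2)\chi_k(x_3)$ does not lie in $\mathcal S_k$. We instead let the profile depend on the remaining degree:
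$$Ep=\sum_\nu(\Delta_\nu p)(x_1)\,\chi_{j_\nu}(x_2)\,\chi_{j_\nu}(x_3).\tag{4.2}$$
Here $j_\nu=\max(1,2^{\nu-3})$, so $Ep\in\mathcal S_k$ by (3.3) in one dimension. The function $Ep$ equals $p$ on the edge and vanishes on the four facets not containing it. For $p=\phi_m$ the sum has at most two terms, so (4.2) is an explicit choice of edge shape functions. Other vertices and edges are treated by symmetry.

The components of $u\in\mathcal S_k$ are now defined in order of dimension.

- For a vertex $z$, let $u_z=u(z)\Phi$.
- If $n=3$ and $e$ is an edge, let $u_e=E\big((u-\sum_zu_z)|_e\big)$.
- Let $y$ be $u$ minus all the components above. It vanishes on the wire basket. For a facet $F$, let $u_F\in\mathcal S_k$ be the function of least $H^1$ norm that equals $y$ on $F$ and vanishes on the other facets. One such extension, for $F=\{x_n=1\}$, is $\frac12(1+x_n)\,y|_F$.

**Lemma 4.2.** *For $n=3$ we have $\|Ep\|_\sharp\preceq\|p\|+\|N^{-2}p'\|$. For $n=2,3$, every component of $u\in\mathcal S_k$ satisfies $\|u_f\|_{H^1}^2\preceq\lambda_k\|u\|_\sharp^2$.*

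*Proof.* Let $p_\nu=\Delta_\nu p$. By the orthogonality in Lemma 3.2, both $\|Ep\|_{H^1}^2$ and the squared norms of $Ep$ on sections parallel to the $x_1$ axis are bounded by a multiple of
$$\sum_\nu\big(\|p_\nu\|^2+16^{-\nu}\|p_\nu'\|^2\big).$$
On the other sections, (4.1) gives the bound $\sum_\nu4^{-\nu}\|p_\nu\|_\infty^2\le2\sum_\nu4^{-\nu}\|p_\nu\|\|p_\nu'\|$, which is no larger. The first claim follows from (3.4) with $\gamma=0$ and $\gamma=2$.

We have $|u(z)|\preceq k^{n-2}\|u\|_\sharp$ and $\|\Phi\|_\sharp\preceq k^{2-n}$, so $\|u_z\|_\sharp\preceq\|u\|_\sharp$. The first claim and Lemma 2.1 with $c=2$ then give $\|u_e\|_\sharp\preceq\|u\|_\sharp$. Hence $\|y\|_\sharp\preceq\|u\|_\sharp$.

Let $g=\operatorname{tr}u_F$. Since $[\cdot]_k^2$ is a sum over facets, $[g]_k\le[\operatorname{tr}y]_k\preceq\|y\|_{H^1}$. The standard bound for extension by zero in $H^{1/2}$ is
$$\|g\|_*^2\preceq\|y\|_{H^{1/2}(F)}^2+\int_F\frac{y^2}{\operatorname{dist}(\cdot,\partial F)}.$$
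We estimate the integral as in [3]. The squared norm of $y$ on the section of $F$ at distance $s$ from one of its sides is a polynomial in $s$ of degree at most $2k$. It vanishes at $s=0$ and is bounded by $\|y\|_\sharp^2$. By Markov's inequality it is at most $\min(1,4k^2s)\|y\|_\sharp^2$. The integral is therefore $\preceq\lambda_k\|y\|_\sharp^2$, and Theorem 3.6 completes the proof. ∎

For fluxes we argue by duality, as in [24]. We write $\mathbf 1_Fg$ for the boundary datum equal to $g$ on $F$ and to zero on the other facets.

**Lemma 4.3.** *If $u\in\mathcal R_k^{n-1}$, then $\|\mathbf 1_F\operatorname{tr}u\|_{H^{-1/2}(\partial K)}\preceq\lambda_k\|u\|_d$.*

*Proof.* Let $\|\varphi\|_{H^1(K)}=1$, and let $w$ be the Clément interpolant of $\varphi$ on the grid with $M=k^2$. Take $v$ from Proposition 4.1(c). By the approximation property of $w$ and Proposition 4.1(b),
$$\|\varphi-v\|_F\le\|\varphi-w\|_F+\|w^\circ\|_F\preceq k^{-1}\lambda_k^{1/2}.$$
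Lemma 2.1 gives $\|\operatorname{tr}u\|_F\preceq k\|u\|$. By Stokes' theorem,
$$\Big|\int_F\varphi\operatorname{tr}u\Big|\le\Big|\int_Kd(vu)\Big|+\|\varphi-v\|_F\|\operatorname{tr}u\|_F\preceq\lambda_k\|u\|_d.\qquad∎$$

The coarse problem of our method involves the following *primal quantities*. The choice for $H(\mathrm{curl})$, and the use of gradients as its edge components, follow Toselli [22].

| Case | Primal quantities |
|---|---|
| $\ell=0$ | vertex values, and edge means if $n=3$ |
| $\ell=n-1$ | the integral of the trace over each facet |
| $\ell=1$, $n=3$ | the moments of the trace against $\mathcal P_1$ on each edge |

We call $u\in\mathcal S_k^\ell$ *dual on a face $f\subset\partial K$* if all its primal quantities on $f$ and on the subfaces of $f$ vanish. For such $u$ we define a boundary datum $\theta_fu$.

- If $\ell=0$, let $\theta_fu=\operatorname{tr}u_f$.
- If $\ell=n-1$, let $\theta_Fu=\mathbf 1_F\operatorname{tr}u$ for facets $F$.
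- If $\ell=1$ and $n=3$, then on an edge $e$ we have $\operatorname{tr}_eu=dp_e$, where $p_e\in\mathcal P_k$ has zero endpoint values and zero mean. Let $\theta_eu=\operatorname{tr}dEp_e$ and $\theta_Fu=\mathbf 1_F\big(\operatorname{tr}u-\sum_{e\subset F}\theta_eu\big)$.

For the remaining faces, put $\theta_f=0$. In every case $\theta_fu$ depends only on $\operatorname{tr}_fu$, vanishes on the facets not containing $f$, and respects the symmetries of the cube. The data it produces on two cells containing $f$ therefore agree on their common boundary. If $u$ is dual on every face, then $\sum_f\theta_fu=\operatorname{tr}u$.

**Lemma 4.4.** *If $u\in\mathcal S_k^\ell$ is dual on $f$, then $\theta_fu$ is the trace of some $v\in\mathcal S_k^\ell$ with*
$$\|dv\|\preceq\lambda_k\|du\|,\qquad\|v\|\preceq\lambda_k\|u\|_d.$$

*Proof.* On each facet $\theta_fu$ is a serendipity form. By Lemma 3.5 it is thus enough to find $v$ in $\mathcal R_k^\ell$.

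*The case $\ell=0$.* If $f$ is a vertex, then $\theta_fu=0$. Otherwise $u$ has zero mean on a face $e$ of dimension $n-2$. If $c$ is the mean of $u$ on $K$, then $|c|\preceq\|u-c\|_e$. Proposition 4.1(a) and the Poincaré inequality give
$$\|u\|_\sharp\preceq\|u-c\|_\sharp\preceq\lambda_k^{1/2}\|du\|.$$
Now apply Lemma 4.2.

*The case $\ell=n-1$.* Let $F=\{x_n=1\}$. The datum $g=\theta_Fu$ is the trace of $\frac12(1+x_n)\operatorname{tr}_Fu\in\mathcal R_k^{n-1}$. By Lemmas 2.1 and 4.3 and Theorem 3.6, it has an extension $v_0\in\mathcal R_k^{n-1}$ with $\|v_0\|_d\preceq\lambda_k\|u\|_d$.

The divergence $\varphi$ of $v_0$ has zero mean. Let $\varphi_i$ be its mean over $x_1,\dots,x_{i-1}$ minus its mean over $x_1,\dots,x_i$. The field $w$ with components $\int_{-1}^{x_i}\varphi_i$ has zero normal trace and divergence $\varphi$, and $\|w\|\preceq\|\varphi\|$. It lies in $\mathcal R_k^{n-1}$, because the integration only replaces factors $\phi_m'$ by $\phi_m$ with $m\ge2$. We take $v=v_0-w$, for which $dv=0$.

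*The case $\ell=1$, $n=3$.* We use the regularized Poincaré operator $\mathsf R$ of Costabel and McIntosh [9, (3.12) and Corollary 3.4]. It is bounded from $L^2(K)$ to $H^1(K)$, and $u=d\mathsf Ru+\mathsf Rdu$. It is an average of compositions of $\kappa$ with translations and dilations, so it preserves $\mathcal R_k$. Thus
$$u=dp+z,\qquad p\in\mathcal S_k,\quad z\in\mathcal R_k^1,\qquad\|p\|_{H^1}\preceq\|u\|,\quad\|z\|_{H^1}\preceq\|du\|.$$
By Proposition 4.1(a), $\|p\|_\sharp\preceq\lambda_k^{1/2}\|u\|$ and $\|z\|_e\preceq\lambda_k^{1/2}\|du\|$ on every edge.

Suppose $f=e$ is an edge. Since $p_e$ has zero mean and $d(p_e-p|_e)=\operatorname{tr}_ez$, we have $\|p_e\|\preceq\lambda_k^{1/2}\|u\|_d$. Lemma 2.1 gives $\|N^{-2}p_e'\|\preceq\|u\|$. By Lemma 4.2, the closed form $v=dEp_e$ satisfies the required bounds.

Suppose $f=F=\{x_3=1\}$. The circulation of $z$ around $\partial F$ equals that of $u$, which is zero. So the trace of $z$ on $\partial F$ is $d\xi$, where $\xi$ is continuous, has degree at most $k$ on each edge, and vanishes at one vertex. Extend $\xi$ to $F$ as the bilinear interpolant of its vertex values plus the four edge remainders times linear functions. Extend it to $K$ independently of $x_3$. Then $\xi\in\mathcal S_k$ and
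$$\|\xi\|_\sharp+\|\xi\|_{H^1(F)}\preceq\lambda_k^{1/2}\|du\|.$$

Put $z_0=z-d\xi$ and $p_0=p+\xi-c$, with the constant $c$ chosen so that $p_0$ vanishes at a vertex of $F$. Then $u=dp_0+z_0$, and $z_0$ has zero trace on $\partial F$. Hence $p_0|_e=p_e$ on each edge of $F$, and
$$\theta_Fu=\operatorname{tr}d\big((p_0)_F\big)+g,\qquad g=\mathbf 1_F\operatorname{tr}z_0.$$
Because $p_e$ has zero mean, $|c|\preceq\|p+\xi\|_\sharp$. Thus $\|p_0\|_\sharp\preceq\lambda_k^{1/2}\|u\|_d$, and Lemma 4.2 gives $\|(p_0)_F\|_{H^1}\preceq\lambda_k\|u\|_d$.

The datum $g$ is the trace of $\frac12(1+x_3)\operatorname{tr}_Fz_0\in\mathcal R_k^1$. It satisfies $\|g\|_F\preceq\lambda_k^{1/2}\|du\|$ and $dg=\mathbf 1_F\operatorname{tr}du$. The trace theorem for $H(\mathrm{curl})$ [7] gives the first inequality below, and Lemma 4.3 gives the second:
$$\|g\|_*\preceq\|g\|_{L^2(\partial K)}+\|dg\|_{H^{-1/2}(\partial K)}\preceq\lambda_k\|du\|.$$
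Also $[g]_k\preceq\|g\|_F+\|du\|$ by Lemma 2.1. By Theorem 3.6, $g$ has an extension $v_0\in\mathcal R_k^1$ with $\|v_0\|_d\preceq\lambda_k\|du\|$. We take $v=d((p_0)_F)+v_0$. ∎

### 4.2. BDDC with one element per subdomain

We eliminate the interior unknowns of each cell. Let $W_T$ be the space of traces on $\partial T$ of the local finite element forms, with zero trace on the faces contained in $\partial\Omega$. For $g\in W_T$, let $s_T(g)$ be the minimum of $a_T(v,v)$ over local finite element forms with trace $g$. Put $s(w)=\sum_Ts_T(w_T)$.

Let $\widetilde W\subset\prod_TW_T$ consist of the families whose primal quantities are single-valued. Let $\widehat W\subset\widetilde W$ consist of the traces of the global finite element space. The form $s$ is positive definite on $\widetilde W$, and it induces operators $\widetilde S$ and $\widehat S$ on these two spaces. The system to be solved has the operator $\widehat S$. Inverting $\widetilde S$ requires only independent cell problems and a coarse problem for the primal quantities.

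For a face $f$ of a cell $T'$, let $\delta_{f,T'}=\rho_{T'}/\sum_{T''\supset f}\rho_{T''}$. We average across interfaces by
$$(\Pi w)_T=w_T-\sum_{f\subset\partial T}\ \sum_{T'\supset f}\delta_{f,T'}\,\theta_f(w_T-w_{T'}),\qquad w\in\widetilde W.\tag{4.3}$$
The difference $w_T-w_{T'}$ is needed only on $f$, where it is dual.

The operator $\Pi$ is a projection onto $\widehat W$. It clearly fixes $\widehat W$. Copying the degrees of freedom of each face from one adjacent cell gives an element of $\widehat W$ with the same primal quantities as $w$. After subtracting this element we have $w_T=\sum_f\theta_fw_T$. Then $(\Pi w)_T=\sum_f\theta_f\big(\sum_{T'}\delta_{f,T'}w_{T'}\big)$, which is single-valued and vanishes on $\partial\Omega$.

The BDDC preconditioner [10] is
$$C^{-1}=\Pi\,\widetilde S^{-1}\,\Pi^{\mathsf T},\tag{4.4}$$
and we use the algebraic argument of [14] to analyze it.

**Theorem 4.5.** *Let $n\in\{2,3\}$, $0\le\ell<n$ and $k>\ell$, and assume (2.2). The eigenvalues of $C^{-1}\widehat S$ lie in $[1,\ c(1+\log k)^2]$, where $c$ depends only on the shape-regularity constant $c_0$.*

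*Proof.* By (4.4), $\langle Cg,g\rangle=\min\{s(w):\Pi w=g\}$. Taking $w=g$ gives the lower bound. For the upper bound, it suffices to show that $s(w-\Pi w)\preceq\lambda_k^2s(w)$.

If $\hat v$ is the pullback of $v$ to $K$, then
$$a_T(v,v)\simeq\rho_Th_T^{n-2\ell-2}\big(\|d\hat v\|^2+\beta h_T^2\|\hat v\|^2\big).$$
The vertex terms in (4.3) vanish. Let $f$ be another face, shared by distinct cells $T$ and $T'$, so that $h_T\simeq h_{T'}$. After composing with a symmetry of $K$, we may assume that $\Psi_T$ and $\Psi_{T'}$ agree on the preimage of $f$.

Let $u$ be the difference of the pullbacks of the minimizing extensions of $w_T$ and $w_{T'}$. It belongs to $\mathcal S_k^\ell$ and is dual on $f$. Lemma 4.4 and $\beta h_T^2\le1$ give
$$s_T\big(\theta_f(w_T-w_{T'})\big)\preceq\lambda_k^2\,\rho_T\Big(\frac{s_T(w_T)}{\rho_T}+\frac{s_{T'}(w_{T'})}{\rho_{T'}}\Big).$$
Since $\rho_T\delta_{f,T'}^2\le\min(\rho_T,\rho_{T'})$, each term of the sum in (4.3) has energy $\preceq\lambda_k^2\big(s_T(w_T)+s_{T'}(w_{T'})\big)$. Each cell occurs in boundedly many terms, and summation completes the proof. ∎

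*Remark.* The two-dimensional method of [3] is the additive Schwarz method on $\widehat W$ with the bilinear space and one space per edge. Its bound $O(\lambda_k^2)$ for scalar diffusion also holds for $\mathcal S_k$. Indeed, if $u\in\mathcal S_k$ has bilinear interpolant $u_1$, then Proposition 4.1(a), applied after subtracting the mean, gives $\|du_1\|+\|u-u_1\|_\sharp\preceq\lambda_k^{1/2}\|du\|$. Lemma 4.2 then bounds the four edge components of $u-u_1$, and only five subspaces meet each cell.

### 4.3. Subdomains with many elements

Now let $\ell=0$ and $\beta=0$. We regard each cell $T$ as a subdomain and divide it into $M^n$ serendipity elements, the images under $\Psi_T$ of a uniform grid. Thus $M$ plays the role of $H/h$. The primal quantities are those of the subdomain vertices and edges.

For a face $f$ of a subdomain, let $\theta_fu$ be the trace of the sum of the components $u_{f'}$ over the element faces $f'$ whose relative interiors lie in that of $f$. These operators have the properties listed before Lemma 4.4. So (4.3) and (4.4) again define a preconditioner, with $s_T$ now a minimum over the piecewise serendipity space on $T$.

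**Theorem 4.6.** *In this setting, for $n\in\{2,3\}$ and all $k,M\ge1$, the eigenvalues of $C^{-1}\widehat S$ lie in $[1,\ c(1+\log(kM))^2]$, where $c$ depends only on $c_0$.*

*Proof.* Let $u$ be a continuous piecewise serendipity function on the refined cube that is dual on a face $f$ other than a vertex. By the proof of Theorem 4.5, it suffices to extend $\theta_fu$ with energy $\|dv\|^2\preceq(\lambda_k+\lambda_M)^2\|du\|^2$.

Put $\|y\|_M^2=\|dy\|^2+M^2\|y\|^2$. We apply Lemma 4.2 and Proposition 4.1(a) on each element. For any continuous piecewise serendipity function $y$, they show that $\theta_fy$ has an extension of energy $\preceq\lambda_k^2\|y\|_M^2$. If $y$ is piecewise multilinear, the bound improves to $\lambda_k\|y\|_M^2$, since $\|\cdot\|_\sharp\simeq\|\cdot\|_{H^1}$ on $\mathcal Q_1$.

Let $u_0$ be the mean of $u$, let $w$ be the multilinear Clément interpolant of $u-u_0$, and let $y=u-u_0-w$. Then $\|y\|_M+\|w\|_{H^1}\preceq\|du\|$, and
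$$u=y+w^\circ+(w-w^\circ)+u_0.$$
By Proposition 4.1(b), $\|w^\circ\|_M^2\preceq\lambda_M\|du\|^2$. The datum $\theta_f(w-w^\circ)$ vanishes unless $f$ is a facet, and in that case it is the boundary function of Proposition 4.1(c). The first three terms thus contribute an energy $\preceq(\lambda_k^2+\lambda_k\lambda_M+\lambda_M^2)\|du\|^2$.

Splitting $1=1^\circ+(1-1^\circ)$ in the same way, and using $\|1^\circ\|_M\preceq1$, we see that $\theta_f1$ has an extension of energy $\preceq\lambda_k+\lambda_M$. Finally, $u$ has zero mean on a face $e$ of dimension $n-2$. Proposition 4.1(a) on each element and Proposition 4.1(b) give
$$u_0^2\preceq\|y\|_e^2+\|w\|_e^2\preceq(\lambda_k+\lambda_M)\|du\|^2.$$
This bounds the contribution of the last term. ∎

## 5. Conclusions

We have identified the trace norm of serendipity functions and differential forms on the cube, uniformly in the degree. Extension of boundary data loses a factor of exact order $\sqrt k$, and removing this loss requires raising the degree by a fixed proportion. The additional term in the norm is local to facets. With the edge functions (4.2), BDDC therefore satisfies the squared-logarithmic bound familiar from scalar tensor-product elements, and it does so also in $H(\mathrm{curl})$ and $H(\mathrm{div})$.

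For vector fields, our analysis covers one element per subdomain and a single jumping coefficient, under assumption (2.2). Independent jumps in the two terms of (2.1) would probably require the deluxe averaging of [11]. We have not treated trimmed serendipity elements or anisotropic meshes, and we have not tested the new edge functions numerically.
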